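# Sharp Sample Exponents for Efficient Spectral Representation Learning and Conditional Moment Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods solve a conditional moment model by first learning the low-dimensional latent variables shared by the treatment and the instrument. We determine how many samples this takes in polynomial time, and how many the structural function itself takes, when the latent variables are linear projections of two otherwise Gaussian views. The latent law is arbitrary up to regularity, and the two dimensions may grow at different polynomial rates. The exponent at which two latent laws become distinguishable is the density of the sparsest tensor network on which they differ. Above the critical exponents we give polynomial-time algorithms. Below them we rule out all polynomials of degree $d^{\Omega(1)}$, for estimation as well as testing. When the sample is smaller than every growing dimension, the lower bounds hold for all procedures. In particular, with $d$ instruments acting through one index, a structural polynomial of degree $J$ generically takes $d^{J/(J+1)+o(1)}$ samples, although no part of the spectral representation can be learned at that sample size.

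## 1 INTRODUCTION

Instrumental variable (IV) regression and proximal causal inference both lead to a *conditional moment model* (CMM), in which the target $f_0$ solves

$$\mathbb E(y-f_0(x)\mid z)=0. \tag{1}$$

The difficulty of (1) is governed by the operator $E:f\mapsto\mathbb E(f(x)\mid z)$. Wang et al. (2022) proposed to learn its spectral decomposition with a contrastive loss and to build the hypothesis space from the result. Their running example is a *compositional model*, in which $x$ and $z$ are high-dimensional but depend on each other only through low-dimensional latent variables $\bar x,\bar z$.

Their guarantee concerns the global optimum of a nonconvex objective, and it requires the Hilbert–Schmidt error of the learned operator to vanish. Three questions remain. How many samples does an efficient algorithm need to find the latent variables? Must they be found in order to estimate $f_0$? And how much is lost by learning them without the outcome, a limitation that Wang et al. point out?

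We answer these questions for the compositional model with linear encoders and Gaussian uninformative coordinates. For a single Gaussian view, efficient recovery is described by the *generative leap* of Damian et al. (2025): one recovers a subspace, appends it to the outcome, and repeats. For two views of unequal dimension, this procedure can lose a polynomial factor. A direction whose best estimate has vanishing correlation with the truth can still reveal other directions, and it can still serve as an instrument.

We account for such partial knowledge by assigning a *weight* to each latent direction. The weights determine the best alignment of a learned kernel with each direction and the limiting error of spectral representation learning (Theorem 2). They yield the exponent for distinguishing any two latent laws (Theorem 3). They also determine which moment restrictions can be used to estimate $f_0$ (Theorem 4).

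In one example the treatment has dimension $d$, the instrument has dimension $d^3$, and $f_0$ is the leading nonconstant singular function of $E$. Learning the representation without the outcome takes $d^5$ samples. Recovering the instrument's latent variable with the outcome takes $d^3$. Estimating $f_0$ takes $d^{8/3}$.

The main difficulty lies in the lower bounds, because the data contain detectable structure under both hypotheses. We obtain them all from one inequality, proved by differentiating the rotation invariance of a statistic.

Section 2 defines the model. Section 3 treats representation learning and testing, and Section 4 treats CMMs. Sections 5 and 6 discuss earlier work and limitations. Proofs are in the appendices.

## 2 NOTATION AND SETUP

**Notations.** We write $\gamma$ for the standard Gaussian measure in any dimension. Unless stated otherwise, function norms are $L_2$ norms under the reference measures introduced below. $H_\alpha$ denotes an orthonormal Hermite polynomial and $\mathbf H_k$ the Hermite tensor of order $k$, so that $\mathbf H_2(x)=xx^\top-I$. The unit multi-index is $\mathbf 1_i$. Constants $C$ do not depend on $d$, and limits are taken as $d\to\infty$.

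**The two-view model.** Each view $v\in\{x,z\}$ has a fixed latent dimension $r_v$ and an ambient dimension $d_v\asymp d^{a_v}$, with $a_v\ge0$. If $a_v=0$ we take $d_v=r_v$. The latent variables are $\bar x=U_x^\top x$ and $\bar z=U_z^\top z$, where the unknown *frames* $U_v\in\mathbb R^{d_v\times r_v}$ have orthonormal columns. The triple $(y,\bar x,\bar z)$ has a fixed *latent law* $\pi$. The other coordinates of $x$ and $z$, called *nuisance coordinates*, are standard Gaussian and independent of everything else. We observe

$$n=\lceil d^\kappa\rceil,\qquad\kappa>0,$$

independent copies $o_t=(y_t,x_t,z_t)$. We write $U=\mathrm{diag}(U_x,U_z)$.

**Assumption 1.** There is a compactly supported probability measure $\nu$ on $\mathbb R$ such that each latent law considered has a density $h$ with respect to $\nu\otimes\gamma$. It satisfies $1/B\le h\le B$ for some $B$, and $\nabla_{(\bar x,\bar z)}h\in L_2(\nu\otimes\gamma)$.

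This assumption is in force throughout. One observation has density $h(y,U_x^\top x,U_z^\top z)$ with respect to $Q=\nu\otimes\gamma$. We expand

$$h=\sum_\alpha c_\alpha(y)H_\alpha(\bar x,\bar z),\qquad \mathbf C_{jkl}=\mathbb E_\pi\big[y^j\,\mathbf H_k(\bar x)\otimes\mathbf H_l(\bar z)\big].$$

The entry of $\mathbf C_{jkl}$ whose indices form the multiset $\alpha$ is $\sqrt{\alpha!}\int y^jc_\alpha\,d\nu$. Learning without the outcome is the case where $\nu$ is a point mass.

Let $h_0=\int h\,d\nu$. When $\bar x$ and $\bar z$ have standard Gaussian marginals, $h_0\circ U^\top$ is the integral kernel of $E$. The error $\|\hat h-h_0\circ U^\top\|$ is then the Hilbert–Schmidt error used by Wang et al. (2022).

**Efficient procedures.** Our algorithms use polynomially many arithmetic operations and succeed for every choice of frames. In lower bounds the frames are independent and uniformly distributed, and $\mathbb P_\pi,\mathbb E_\pi$ include this randomness.

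A statistic has *degree* $D$ if it is a polynomial of degree at most $D$ in the coordinates of the $x_t,z_t$. Its coefficients may be any square-integrable functions of $y_1,\dots,y_n$. A bound *holds at low degree* if, for some $\epsilon>0$, it holds for all statistics of degree at most $d^\epsilon$. This is the usual form of evidence for computational hardness in such models (Hopkins, 2018; Schramm and Wein, 2022).

**Example 1 (many instruments).** Take $a_x=0$, $a_z=1$ and $r_x=r_z=1$, with standard Gaussian marginals. The treatment is a scalar, and $d$ instruments act through one unknown index. Suppose $f_0$ is a polynomial of degree at most $J\ge1$, and that the matrix $\big(\mathbb E_\pi H_k(\bar x)H_l(\bar z)\big)_{0\le k,l\le J}$ is invertible.

## 3 EFFICIENT LEARNING FROM TWO VIEWS

### 3.1 The Subspace Learning View and Its Limits

An informal calculation shows why it is not enough to record which directions have been recovered. In Example 1, let $n\ll d$, and average $\phi(x_t)z_t$ over half the sample, where $\phi(x)$ is correlated with $\bar z$. The result $\hat\xi$ has a component of constant size along $U_z$, but its squared length is about $d/n$. Its correlation with $U_z$ tends to zero.

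Nevertheless, $\langle\hat\xi^{\otimes l},\mathbf H_l(z)\rangle$ is a valid instrument on the other half of the sample. Its covariances with functions of $x$ are of constant order, and its variance is about $(d/n)^l$. It is therefore useful once $n\gg(d/n)^l$. Such instruments can in turn be used to estimate further directions.

To handle directions that are identified only up to symmetry, we learn kernels $z^\top\hat Mz'$ in place of vectors.

### 3.2 Learned Kernels and Their Weights

Fix a *level* $s>0$, to be compared with $\kappa$. A *recipe* $\tau$ for view $v$ has a weight $w(\tau)\in[0,a_v/2]$ and a positive semidefinite matrix $M_\tau\in\mathbb R^{r_v\times r_v}$. Recipes are generated by two rules.

1. The *leaf* has weight $a_v/2$ and matrix $I$.
2. Given an integer $j\ge0$ and recipes $\tau_1,\dots,\tau_m$ for either view, with $m\ge0$, set
$$w(\tau)=\Big(a_v-s+\sum_t w(\tau_t)\Big)_+,\qquad M_\tau=A\,(M_{\tau_1}\otimes\cdots\otimes M_{\tau_m})\,A^\top. \tag{2}$$
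Here $A$ is the tensor $\mathbf C_{jkl}$ with one row index in view $v$ and one column index in the view of each $\tau_t$. This defines a recipe provided that $w(\tau)\le a_v/2$.

The *weight of a latent direction* $\xi\in\mathbb R^{r_v}$ is

$$w_s(\xi)=\inf\Big\{w\ge0:\ \xi\in\sum_{\tau:\,w(\tau)\le w}\operatorname{Ran}M_\tau\Big\},$$

where the sum is over recipes for view $v$.

The sublevel sets of $w_s$ are nested subspaces. In each view we choose an orthonormal basis $(e_i)$ such that every sublevel set is spanned by basis vectors, and we expand $h$ in these coordinates. Put $w_i=w_s(e_i)$ and $u_i=U_ve_i$. Let $a_i$ be the exponent of the view containing $e_i$.

We call $\alpha$ *visible* if $w\cdot\alpha<s$. We write $\Pi_s$ for the Gaussian conditional expectation given the latent coordinates of weight zero.

**Lemma 1** (Proof in App. A.1). *The weights are nonincreasing in $s$. They satisfy $0\le w_i\le a_i/2$ and*

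$$2w_i-w\cdot\alpha\le a_i-s\qquad\text{whenever }w_i>0,\ \alpha_i\ge1,\ c_\alpha\ne0. \tag{3}$$

*If $r_x=r_z=1$, they are the coordinatewise largest solution of these inequalities.*

We call $\kappa$ *saturated* for $\pi$ if $w_\kappa\equiv0$ on every view with $a_v\le\kappa$. This holds automatically when $\kappa$ is below every positive $a_v$.

**Theorem 2** (Proof in App. A.3, B.3). *Fix $\pi$, $s$ and $\eta>0$.*

*(i) Let $\kappa>s$. In each view, $\operatorname{span}\{u_i:w_i=0\}$ can be estimated consistently in polynomial time. One can also compute a matrix $\hat M$ for each $i$, and a function $\hat h$, such that with probability tending to one*

$$\frac{u_i^\top\hat Mu_i}{\|\hat M\|_F}\ge d^{-w_i-\eta},\qquad\|\hat h-h_0\circ U^\top\|\le\|h_0-\Pi_sh_0\|+\eta.$$

*(ii) Let $\kappa<s$. At low degree, all matrix-valued statistics $\hat M$ satisfy, for large $d$,*

$$|\mathbb E_\pi u_i^\top\hat Mu_i|\le d^{-w_i+\eta}\big(\mathbb E_\pi\|\hat M\|_F^2\big)^{1/2}.$$

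*For every latent function $g\in L_2(\gamma)$, all function-valued statistics $\hat g$ of low degree satisfy*

$$\liminf\mathbb E_\pi\|\hat g-g\circ U^\top\|^2\ge\|g-\Pi_sg\|^2.$$

*If $\kappa$ is saturated, (ii) holds with no restriction on the degree.*

Thus $d^{-w_i}$ is the best alignment between a learned kernel and $u_i$. Taking $g=h_0$ gives the limiting error of spectral representation learning.

**Example 2 (no outcome; derivation in App. C).** Let $\bar x,\bar z$ be dependent scalars with standard Gaussian marginals, and let $0<a_x\le a_z$. Put

$$\kappa_0=\min\big\{(ka_x+la_z)/2:\ k,l\ge1,\ c_{kl}\ne0\big\}.$$

The critical exponent for recovering $U_x$ is $\kappa_0$. For $U_z$ it is $\max\{\kappa_0,a_z\}$.

### 3.3 The Exponent for an Arbitrary Pair of Latent Laws

A *diagram* $G$ is a finite multigraph, with loops allowed, in which every edge belongs to a view and every vertex has an integer label $j\ge0$. At a vertex with label $j$ and degrees $(k,l)$ in the two views, place $\mathbf C_{jkl}$. Contracting along all edges gives a number $T_G(\pi)$. With $a_e$ the exponent of the view of edge $e$, define

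$$\rho(G)=\max_{\emptyset\ne S\subseteq V(G)}\frac1{|S|}\sum_{e\subseteq S}a_e,\qquad \kappa^*(\pi,\pi')=\inf\{\rho(G):T_G(\pi)\ne T_G(\pi')\}.$$

**Theorem 3** (Proof in App. A.3, B.4). *Consider testing $\pi$ against $\pi'$ with unknown frames, and write $\kappa^*=\kappa^*(\pi,\pi')$.*

*(i) If $\kappa>\kappa^*$, a polynomial-time test has error probabilities tending to zero.*

*(ii) If $\kappa<\kappa^*$, then at low degree*

$$|\mathbb E_{\pi'}f-\mathbb E_\pi f|\le d^{-\Omega(1)}\sqrt{\operatorname{Var}_\pi f}.$$

*If $\kappa$ is also saturated for $\pi$, then $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi'})\to0$.*

*(iii) If $\kappa^*<\infty$ and $\kappa>\max\{a_x,a_z\}$, an exhaustive search has error probabilities tending to zero.*

Neither hypothesis needs to be pure noise. The theorem exhibits a gap between low-degree and unrestricted procedures whenever $\max\{a_x,a_z\}<\kappa^*<\infty$. It excludes any gap at saturated exponents.

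## 4 RESULTS FOR CONDITIONAL MOMENT MODELS

### 4.1 The Usable Moment Restrictions

Let $\mathcal H\subset L_2(\mathbb R^{r_x},\gamma)$ be compact, convex and invariant under $O(r_x)$. It may be infinite-dimensional. Suppose that $\nu$ is not a point mass and that (1) holds with $f_0=\bar f_0\circ U_x^\top$, where $\bar f_0\in\mathcal H$. The ambiguity left by the visible instruments is

$$\omega_s=\max\Big\{\|f-\bar f_0\|:\ f\in\mathcal H,\ \ \mathbb E_\pi\big[(y-f(\bar x))H_\beta(\bar z)\big]=0\text{ for all visible }\beta\Big\}. \tag{4}$$

**Theorem 4** (Proof in App. A.4, B.5).

*(i) Let $\kappa>s$, and suppose $w_s\equiv0$ on the treatment view. For every $\eta>0$, Algorithm 1 below, with $K$ large enough and then $\zeta$ small enough, runs in polynomial time and satisfies $\|\hat f-f_0\|\le\omega_s+\eta$ with probability tending to one.*

*(ii) Let $\kappa<s$. There is a latent law $\pi'$ with the same distribution of $(\bar x,\bar z)$, satisfying (1) for some function in $\mathcal H$, such that at low degree*

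$$\liminf\ \max_{\tilde\pi\in\{\pi,\pi'\}}\Big(\mathbb E_{\tilde\pi}\|\hat f-f_0(\tilde\pi)\|^2\Big)^{1/2}\ge\max\big\{\|\bar f_0-\Pi_s\bar f_0\|,\ c\,\omega_s\big\}.$$

*Here $f_0(\tilde\pi)$ is the structural function under $\tilde\pi$, and $c>0$ depends only on $B,\nu,\mathcal H$. If $\kappa$ is saturated, the bound holds for all estimators.*

Suppose $\bar f_0$ is not constant along any latent direction. Then the two parts match, and the critical exponent for estimating $f_0$ to every fixed accuracy is

$$\kappa_{\mathrm{CMM}}=\inf\{s:\ w_s\equiv0\text{ on the treatment view, and }\omega_s=0\}. \tag{5}$$

**Example 1, continued (derivation in App. C).** Let $\mathcal H$ be a centered ball of polynomials of degree at most $J$, with $\bar f_0$ in its interior. The instrument $H_l(\bar z)$ is visible exactly when $s>l/(l+1)$. The critical sample size is therefore

$$n=d^{J/(J+1)}.$$

Every $\kappa<1$ is saturated, so the lower bound applies to all estimators.

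In the same range, Theorem 2 shows that every estimator of $E$ has limiting squared Hilbert–Schmidt risk at least $\|h_0-1\|^2$. This is the risk of declaring $x$ and $z$ independent. For $J/(J+1)<\kappa<1$, the structural function is thus efficiently estimable while spectral representation learning is impossible.

**Example 3 (the value of the outcome; derivation in App. C).** Let $a_x,a_z>0$ and $r_x=r_z=1$, and let $\nu$ be uniform on $\{-1,0,1\}$. Take smooth compactly supported $\psi,\chi$ of unit norm, with $\psi$ even or odd. Suppose their first nonzero Hermite coefficients have degrees $k\ge2$ and $l\ge1$. For small $t>0$, set

$$h=1+t\big\{(\psi(\bar x)+\tfrac32y)\,\chi(\bar z)+(3y^2-2)\sin\bar z\big\},\qquad\mathcal H=\{b\psi:|b|\le2\}.$$

Then $\bar f_0=\psi$ is the leading nonconstant singular function of $E$, so it satisfies every source condition. Learning any part of the representation without $y$ requires $d_x^{k/2}d_z^{l/2}$ samples at low degree. The critical sample size for $f_0$ is only

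$$\max\Big\{d_x^{k/2},\ \big(d_x^{k/2}d_z^{\,l}\big)^{1/(l+1)}\Big\}.$$

The example in the introduction has $(a_x,a_z,k,l)=(1,3,4,2)$.

### 4.2 The Algorithm

The empirical kernel $\hat M_\tau\in\mathbb R^{d_v\times d_v}$ is computed from (2). Leaves become $I_{d_v}$. Each occurrence of $\mathbf C_{jkl}$ becomes the average of $y^j\mathbf H_k(x)\otimes\mathbf H_l(z)$ over its own batch of data, so $A$ and $A^\top$ use different batches. A recipe has *size at most $K$* if its tree has at most $K$ nodes and all labels satisfy $j\le K$.

**Algorithm 1.** The inputs are the data, $a_x,a_z,r_x,s,\mathcal H$, and constants $K,\zeta$.

1. On half the sample, sum $\hat M_\tau$ over treatment recipes of size at most $K$ and weight at most $\min\{a_x,\kappa-s\}/4$. Let $\hat U$ contain the top $r_x$ left singular vectors of the sum. If $a_x=0$, take $\hat U=I$.
2. Fix a finite set $\mathcal N$ of polynomials within Hausdorff distance $\zeta$ of $\mathcal H$.
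3. On the other half, compute for each $g\in\mathcal N$
$$\hat{\mathcal L}(g)=\sum_{l=0}^K\ \sum_{\tau_1,\dots,\tau_l}\big\langle\hat R_l(g),(\hat M_{\tau_1}\otimes\cdots\otimes\hat M_{\tau_l})\hat R_l'(g)\big\rangle.$$
The inner sum is over instrument recipes of size at most $K$ with total weight at most $s$. The tensors $\hat R_l(g)$ and $\hat R'_l(g)$ are batch averages of $(y-g(\hat U^\top x))\mathbf H_l(z)$. All batches within a summand are disjoint.
4. Return $\hat f=\hat g\circ\hat U^\top$, where $\hat g$ minimizes $\hat{\mathcal L}$.

The algorithm uses neither $\pi$ nor $r_z$, and it never estimates $U_z$.

## 5 RELATED WORK

Wang et al. (2022) introduced spectral representation learning for CMMs, using the loss of HaoChen et al. (2021). Meunier et al. (2025) relate its performance to the alignment of $f_0$ with the spectrum of $E$. Meunier et al. (2026) use the outcome to correct poor alignment. These analyses are statistical. Example 3 shows that the outcome has a computational benefit even under perfect alignment.

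The closest results concern a single Gaussian view: the generative exponent of Damian et al. (2024) and the generative leap of Damian et al. (2025), which builds on the leap complexity of Abbe et al. (2023). They determine the sample size for subspace recovery without our $d^{o(1)}$ loss and without a lower bound on the density. Their low-degree bounds concern detection against a null in which the remaining directions carry no signal. Our recipes iterate their two-sample Hermite statistic, with learned kernels inserted on its edges. The recursion (2) resembles state evolution (Troiani et al., 2025), taken at the level of exponents. Dudeja and Hsu (2024) and Du et al. (2026) study computational thresholds in particular multi-view models. To our knowledge, the fractional weights and the characterization for arbitrary pairs of latent laws are new.

Kunisky et al. (2024) use tensor networks to describe invariant low-degree polynomials. Low-degree bounds for estimation and for pairs of planted models have been obtained through cumulants and orthogonal expansions (Schramm and Wein, 2022; Rush et al., 2023; Sohn and Wein, 2025). Our proof instead differentiates a continuous symmetry, which physicists call a Ward identity.

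For $J=1$, Example 1 recovers the $\sqrt d$ boundary for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The summand of $\hat{\mathcal L}$ with a single leaf is a split-sample form of jackknife IV (Angrist et al., 1999). Kong and Valiant (2018) use related U-statistics to estimate explained variance at sample sizes where the predictor cannot be learned.

## 6 DISCUSSION

Learning the representation and estimating the structural function have different exponents. Estimation needs the treatment directions on which $f_0$ depends. On the instrument side it needs only enough visible moments, and these can be available long before any instrument direction is recovered.

The results have several limits:

- The encoders are linear, and the nuisance coordinates are Gaussian with known covariance.
- Outside saturated exponents, the lower bounds concern low-degree statistics. They are evidence of hardness, and are not proofs against every polynomial-time algorithm.
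- We determine exponents, and say nothing at the critical exponent itself. The degree of the polynomial running time depends on $\pi$, the accuracy and the distance to the threshold.
- The threshold for unrestricted procedures remains open at unsaturated exponents between $a_x$ and $a_z$.

## A Deferred Proofs: Weights and Upper Bounds

### A.1 Proof for Lemma 1

Since the matrices are positive semidefinite, (2) gives $\operatorname{Ran}M_\tau=A(\bigotimes_t\operatorname{Ran}M_{\tau_t})$. Write $e^{\otimes\alpha}$ for a tensor product containing $\alpha_i$ copies of each $e_i$. By the definition of the weights and multilinearity, for every $\eta>0$,

$$e^{\otimes\alpha}\in\operatorname{span}\Big\{\bigotimes_t\operatorname{Ran}M_{\tau_t}:\ \sum_tw(\tau_t)\le w\cdot\alpha+\eta\Big\}. \tag{6}$$

The leaf gives $w_i\le a_i/2$. Increasing $s$ preserves every recipe and cannot increase its weight, which gives monotonicity.

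Suppose $c_\alpha\ne0$ and $\alpha_i\ge1$. Polynomials are dense in $L_2(\nu)$, so $\int y^jc_\alpha\,d\nu\ne0$ for some $j$. For the corresponding $A$, the vector $\xi=Ae^{\otimes(\alpha-\mathbf 1_i)}$ has a nonzero $i$th coordinate. Hence $w_i\le w_s(\xi)$. By (6) and (2),

$$w_s(\xi)\le(a_i-s+w\cdot\alpha-w_i+\eta)_+,$$

where we use the leaf if the right side exceeds $a_i/2$. Letting $\eta\downarrow0$ proves (3).

Finally, let $r_x=r_z=1$, and let $w'$ be any solution of the inequalities. A non-leaf recipe with $M_\tau\ne0$ uses some $c_\alpha\ne0$, and all its children have nonzero matrices. Induction on the recipe gives $w(\tau)\ge(a_v-s+w'\cdot\alpha-w'_v)_+\ge w'_v$. Thus $w\ge w'$. ∎

### A.2 The Variance of an Empirical Diagram

We now allow *dangling edges*, which have one end at a vertex and one free end. Then $T_G$ is a tensor. Define $\hat T_G$ by placing at each vertex the empirical Hermite tensor of a separate batch of size $\asymp n$. For fixed $G$ this takes polynomial time.

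For a vertex set $S$, let $a(S)$ be the total exponent of the edges inside $S$. Let $a_\partial(S)$ be that of the dangling edges attached to $S$.

**Lemma 5.** *For fixed frames, the mean of $\hat T_G$ is $T_G(\pi)$ with the frames applied to its free indices, and*

$$\mathbb E\|\hat T_G-\mathbb E\hat T_G\|_F^2\le C\sum_{S\ne\emptyset}d^{\,a(S)+a_\partial(S)-\kappa|S|}.$$

*If the free indices are contracted with fixed unit vectors, the term $a_\partial(S)$ can be omitted.*

*Proof.* An entry of a Hermite tensor that contains a nuisance index has mean zero. So the mean at a vertex is $(U_x^{\otimes k}\otimes U_z^{\otimes l})\mathbf C_{jkl}$. The first claim follows from independence and $U_v^\top U_v=I$.

Since $h\le B$ and $y$ is bounded, every tensor $N$ satisfies

$$\mathbb E\langle N,y^j\mathbf H_k(x)\otimes\mathbf H_l(z)\rangle^2\le C\|N\|_F^2.$$

The centered empirical tensors $\Xi_b$ at the vertices $b$ are therefore independent, with covariances at most $(C/n)I$.

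Expand $\hat T_G$ multilinearly, and index each term by the set $S$ of vertices carrying $\Xi_b$. Distinct terms are orthogonal. The term for $S$ is a linear image of $\bigotimes_{b\in S}\Xi_b$, whose covariance is at most $(C/n)^{|S|}I$. The linear map is a tensor product of three kinds of factors:

- a trace for each edge inside $S$;
- an identity for each dangling edge at $S$;
- a contraction with the mean of the rest of the diagram.

The first two kinds have squared Hilbert–Schmidt norm $\asymp d^{a_e}$, and the last has bounded norm. Contracting a dangling edge with a unit vector replaces its factor by one. ∎

An *$s$-loading* assigns a nonnegative load to every end of an edge at a vertex. The two loads on each non-dangling edge $e$ must sum to at least $a_e$. The loads at each vertex must sum to at most $s$. A diagram with an $s$-loading satisfies $a(S)\le s|S|$ for all $S$.

A non-leaf recipe $\tau$ defines a diagram $G_\tau$ with value $M_\tau$. It has two outer vertices, each with one dangling edge, joined by the parallel strands $G_{\tau_1},\dots,G_{\tau_m}$. A leaf strand is a bare edge.

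Each outer vertex takes load $w(\tau_t)$ on strand $t$, and load $a_v-w(\tau)\ge a_v/2$ on its dangling edge. By (2) and induction, this is an $s$-loading. Consequently $a(S)+a_\partial(S)\le s|S|+2w(\tau)$. For $\kappa>s$ and any fixed unit vector $u$, Lemma 5 gives

$$\mathbb E\|\hat M_\tau-U_vM_\tau U_v^\top\|_F^2\le Cd^{2w(\tau)-(\kappa-s)},\qquad\operatorname{Var}(u^\top\hat M_\tau u)\le Cd^{-(\kappa-s)}. \tag{7}$$

### A.3 Proofs for Theorem 2(i) and Theorem 3(i), (iii)

*Theorem 2(i).* Some recipe has $w(\tau)\le w_i+\eta/2$ and $e_i^\top M_\tau e_i>0$. If it is the leaf, take $\hat M=I$. Otherwise take $\hat M=\hat M_\tau$ and use (7).

Subspace recovery is trivial if $a_v=0$. Otherwise, by finite dimensionality, the ranges of the recipes of weight at most $w$ span exactly the zero-weight subspace for all small $w>0$. Take such a $w<\min\{a_v,\kappa-s\}/2$, and sum finitely many recipes whose ranges span this subspace. By (7), the empirical sum is consistent in Frobenius norm. Its leading singular subspace is therefore consistent.

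Project fresh observations onto the two estimated subspaces, and estimate their Hermite coefficients of degree at most $K$ by sample means. The resulting series converges to the degree-$K$ truncation of $(\Pi_sh_0)\circ U^\top$. Here we use that, for a fixed polynomial $g$ and frames $W,W'$,

$$\|g\circ W^\top-g\circ W'^\top\|\le C_g\|W-W'\|. \tag{8}$$

Taking $K$ large proves the claim. ∎

*Theorem 3(i).* Choose $G$ with $\rho(G)<\kappa$ and $T_G(\pi)\ne T_G(\pi')$. By Lemma 5, $\hat T_G$ is consistent under both laws. ∎

*Theorem 3(iii).* Consider the one-observation laws given by $(\pi,U)$ and $(\pi',U')$. Their total variation distance is a continuous function of the matrices $U_v^\top U_v'$. These matrices range over a compact set that does not depend on $d$ for large $d$. The distance never vanishes, since equal laws would give equal diagram values. It is therefore bounded below.

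By the same continuity, for fixed $\zeta>0$ each family has a $\zeta$-net in total variation of size $\exp(C(d_x+d_z))$. Minimum-distance selection among $N$ laws has error at most three times the best error, plus $O_P(\sqrt{\log N/n})$ (Devroye and Lugosi, 2001, Ch. 6). For small $\zeta$, it selects a law from the correct family. ∎

### A.4 Proof for Theorem 4(i)

For large $K$, the population sum in step 1 is positive definite. By (7), there is a random $O\in O(r_x)$ with $\|\hat U-U_xO\|\to0$ in probability. This also holds when $a_x=0$. Write $g^O(\bar x)=g(O^\top\bar x)$.

Define $\mathcal L_K$ in the same way as $\hat{\mathcal L}$, using $M_\tau$ and $R_l(g)=\mathbb E_\pi[(y-g(\bar x))\mathbf H_l(\bar z)]$. This function is continuous and nonnegative. By (1), it is at most $C_K\|g-\bar f_0\|^2$.

Its zero sets $Z_K\subseteq\mathcal H$ are compact and decreasing. A function in all of them has $R_l(g)$ orthogonal to $\bigotimes_t\operatorname{Ran}M_{\tau_t}$ whenever the total weight is at most $s$. By (6), it satisfies the restrictions in (4). We may therefore fix $K$ so that $Z_K$ lies within distance $\omega_s+\eta/3$ of $\bar f_0$.

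Condition on $\hat U$. Each summand of $\hat{\mathcal L}(g)$ is a diagram with two residual vertices joined by recipe strands. Giving those vertices the loads $w(\tau_t)$ produces an $s$-loading.

The proof of Lemma 5 applies to the residual vertices. Their covariances are at most $(C/n)I$. Their means are bounded latent tensors with $U_z$ applied, because the nuisance coordinates of $z$ are independent of $(y,x,\bar z)$. Together with (8), this gives

$$\max_{g\in\mathcal N}|\hat{\mathcal L}(g)-\mathcal L_K(g^O)|\to0\quad\text{in probability}.$$

The rotated net is also within Hausdorff distance $\zeta$ of $\mathcal H$. Hence $\hat g^O$ is within $\zeta$ of $\mathcal H$, and $\mathcal L_K(\hat g^O)\le C_K\zeta^2+o_P(1)$. For small $\zeta$, compactness places $\hat g^O$ within $\eta/3$ of $Z_K$ with probability tending to one. A last application of (8) completes the proof. ∎

## B Deferred Proofs: Lower Bounds

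### B.1 Invariant Statistics

Fix $\kappa<s$. To treat tests and estimators together, introduce an independent *probe* $o_0\sim Q$, at which a function-valued estimator is evaluated.

Call $f\in L_2(Q^{\otimes(n+1)})$ *invariant* if it is symmetric in $o_1,\dots,o_n$ and unchanged when one element of $O(d_x)\times O(d_z)$ acts on all $n+1$ arguments. Averaging over these symmetries does not increase the degree, the second moment or the squared-error risk under uniform frames. It preserves the expectations appearing in our theorems.

For an invariant statistic, these quantities do not depend on the frames. We therefore fix the frames so that the latent coordinates are the first coordinates of each view. Let $m_\pi f$ be the projection of $\mathbb E_\pi[f\mid o_0]$ onto functions of the latent coordinates of the probe. Put $L=s+a_x+a_z$.

**Proposition 6.** *Let $\theta\in(\kappa/s,1)$. There is $\epsilon>0$ such that the following hold for large $d$, whenever $f$ is invariant, $\mathbb E_\pi f^2\le1$, and $f$ has degree at most $2d^{\epsilon/2}$ in all its arguments.*

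*(a) For $0\le b\le L$,*
$$\sum_{\alpha:\,w\cdot\alpha\ge b}\langle m_\pi f,H_\alpha\rangle^2\le2d^{-\theta b}.$$

*(b) If $\pi'$ has the same coefficients $c_\alpha$ as $\pi$ for all visible $\alpha$, then*
$$\|m_{\pi'}f-m_\pi f\|^2\le Cd^{-\epsilon}.$$

*If $\kappa$ is saturated, (a) holds without the degree restriction. So does (b), provided that $\mathbb Ef^2\le1$ under every latent law on the segment from $\pi$ to $\pi'$.*

### B.2 Proof for Proposition 6

**Step 1: expansion around $\pi$.** Let $L_2^0$ be the mean-zero subspace of $L_2(Q)$. For $0\le p\le n$, define $F_p\in L_2(Q)\otimes(L_2^0)^{\otimes p}$ by

$$\langle F_p,g\rangle=\langle f,\ g\otimes h^{\otimes(n-p)}\rangle\qquad\text{for all }g\in L_2(Q)\otimes(L_2^0)^{\otimes p}.$$

All inner products are taken under powers of $Q$.

For fixed $o_0$, let $f_p(o_0,\dots,o_p)$ be the $p$th Hoeffding component of $f$ under $\pi$. The conditional expectation of $f$ given $o_0,\dots,o_p$ equals $f_p$ plus terms that omit one of $o_1,\dots,o_p$. Those terms are orthogonal to every $g$ above, so $F_p$ is an orthogonal projection of $f_p$. Since $h\ge1/B$, we get $\|F_p\|^2\le B^p\,\mathbb E_\pi f_p^2$. Orthogonality of the Hoeffding components gives

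$$\sum_{p=0}^n\beta_p\|F_p\|^2\le1,\qquad\beta_p=\binom npB^{-p}. \tag{9}$$

Split $F_p$ into orthogonal pieces $F_{p,\mathbf k,q}$. Here $k_i$ is the Hermite degree in latent coordinate $i$, and $q$ is the total Hermite degree in the nuisance coordinates. Both are summed over the $p+1$ arguments. Pieces with a negative degree, or with $p>n$, are zero.

**Step 2: differentiating the invariance.** Fix a latent coordinate $i$ with $w_i>0$. Its view has $N\asymp d^{a_i}$ nuisance coordinates, which we index by $j$.

Rotations of the $(i,j)$ plane form a unitary group on $L_2(Q)$. Its generator is $\partial_j^*\partial_i-\partial_i^*\partial_j$, where $\partial^*$ is the Gaussian adjoint of differentiation. By Assumption 1, $h$ lies in the domain of the generator. Its image is

$$\partial_j^*\partial_ih=\sum_{\alpha\in\mathcal A_i}\sqrt{\alpha_i}\,c_\alpha H_{\alpha-\mathbf 1_i+\mathbf 1_j},\qquad\mathcal A_i=\{\alpha:c_\alpha\ne0,\ \alpha_i\ge1\}.$$

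Let $R_j=\sum_{t=0}^p\partial_{tj}^*\partial_{ti}$, where $t$ indicates the argument. This operator moves one Hermite degree from coordinate $i$ to coordinate $j$.

Take a test function $g$ as in Step 1, of finite Hermite degree. The number $\langle f,g\otimes h^{\otimes(n-p)}\rangle$ is unchanged when all arguments of $g\otimes h^{\otimes(n-p)}$ are rotated together. Differentiating, and using the symmetry of $f$, gives

$$\langle F_p,(R_j-R_j^*)g\rangle+(n-p)\langle F_{p+1},g\otimes\partial_j^*\partial_ih\rangle=0.$$

For $k_i\ge1$, let $g$ range over functions with degrees $(\mathbf k-\mathbf 1_i,q+1)$. We obtain

$$R_jF_{p,\mathbf k,q}=R_j^*F_{p,\mathbf k-2\mathbf 1_i,q+2}+(n-p)\sum_{\alpha\in\mathcal A_i}\sqrt{\alpha_i}\,\big\langle G_{p,\mathbf k,q,\alpha},\,c_\alpha H_{\alpha-\mathbf 1_i+\mathbf 1_j}\big\rangle_{\rm last}. \tag{10}$$

The final inner product integrates only the last argument. The function $G_{p,\mathbf k,q,\alpha}$ is the part of $F_{p+1,\mathbf k+\alpha-2\mathbf 1_i,q+2}$ whose last argument has latent degrees $\alpha-\mathbf 1_i$ and nuisance degree one.

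**Step 3: summing over the nuisance coordinates.** Let $F$ have degrees $(\mathbf k,q)$. The commutator $R_j^*R_j-R_jR_j^*$ is the degree operator of coordinate $i$ minus that of coordinate $j$. Therefore

$$\sum_j\|R_jF\|^2\ge(Nk_i-q)\|F\|^2. \tag{11}$$

On functions of degree $k_i+1$ in coordinate $i$, the map $F'\mapsto(\partial_{ti}F')_t$ has squared norm $k_i+1$. Applying its adjoint to $(\partial_{tj}F)_t$ gives

$$\sum_j\|R_j^*F\|^2\le(k_i+1)\sum_{t,j}\|\partial_{tj}F\|^2\le(k_i+1)\,q\,\|F\|^2. \tag{12}$$

As $j$ varies, the functions $c_\alpha H_{\alpha-\mathbf 1_i+\mathbf 1_j}$ are orthogonal and have norm $\|c_\alpha\|$. By Bessel's inequality and Cauchy–Schwarz, the squared norms of the last term in (10) sum over $j$ to at most

$$(n-p)^2\,\|\partial_ih\|^2\sum_{\alpha\in\mathcal A_i}\|G_{p,\mathbf k,q,\alpha}\|^2.$$

Combining this with (10)–(12), for $k_i\ge1$ and $q\le N/2$,

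$$\|F_{p,\mathbf k,q}\|^2\le\frac CN\Big[(q+2)\|F_{p,\mathbf k-2\mathbf 1_i,q+2}\|^2+(n-p)^2\sum_{\alpha\in\mathcal A_i}\|G_{p,\mathbf k,q,\alpha}\|^2\Big]. \tag{13}$$

For fixed $\mathbf k'=\mathbf k+\alpha-2\mathbf 1_i$, the pieces $G_{p,\mathbf k,q,\alpha}$ with distinct $\alpha$ are orthogonal. In any Hermite monomial of $F_{p+1,\mathbf k',q+2}$, at most $q+2$ of the $p+1$ sample arguments have nuisance degree one. Symmetry in those arguments gives

$$\sum_{\mathbf k+\alpha-2\mathbf 1_i=\mathbf k'}\|G_{p,\mathbf k,q,\alpha}\|^2\le\frac{q+2}{p+1}\|F_{p+1,\mathbf k',q+2}\|^2. \tag{14}$$

We will combine this with the elementary bound $\beta_p(n-p)^2/(p+1)\le Bn\,\beta_{p+1}$.

**Step 4: a weighted norm.** Choose $\epsilon>0$ with $\epsilon\le\theta s-\kappa$, and with $\epsilon\le(1-\theta)a_i$ whenever $w_i>0$. In the saturated case every such $i$ has $a_i>\kappa$, and we also require $3\epsilon\le a_i-\kappa$. Define

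$$\lambda(\mathbf k,q)=\begin{cases}\theta\,w\cdot\mathbf k&\text{in the low-degree case},\\ \min\{\theta\,w\cdot\mathbf k,\ (L-\epsilon q)_+\}&\text{in the saturated case}.\end{cases}$$

For $w_i>0$ and $\alpha\in\mathcal A_i$, Lemma 1 gives

$$\begin{aligned}\lambda(\mathbf k,q)-\lambda(\mathbf k-2\mathbf 1_i,q+2)&\le a_i-\epsilon,\\ \lambda(\mathbf k,q)-\lambda(\mathbf k+\alpha-2\mathbf 1_i,q+2)&\le a_i-\kappa-\epsilon.\end{aligned} \tag{15}$$

Indeed, $2\theta w_i\le a_i-\epsilon$ and $\theta(2w_i-w\cdot\alpha)\le a_i-\theta s$. In the saturated case, the second entry of the minimum drops by at most $2\epsilon\le a_i-\kappa-\epsilon$.

Put

$$\mathcal E=\sum_{p,\mathbf k,q}\beta_p\,d^{\lambda(\mathbf k,q)}\|F_{p,\mathbf k,q}\|^2.$$

This is finite, because $\lambda$ is bounded on the nonzero pieces. By (9), the pieces with $\lambda=0$ contribute at most one.

Every nonzero piece with $\lambda>0$ has $k_i\ge1$ for some $i$ with $w_i>0$. For large $d$ it also has $q\le2d^{\epsilon/2}\le N/2$. This follows from the degree bound in the low-degree case, and from $q<L/\epsilon$ in the saturated case.

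Apply (13) to these pieces, and sum using (14) and (15). For each $i$, the contribution is at most

$$\frac{Cd^{\epsilon/2}}N\big(d^{a_i-\epsilon}+n\,d^{a_i-\kappa-\epsilon}\big)\,\mathcal E\le Cd^{-\epsilon/2}\mathcal E.$$

There are finitely many $i$. Thus $\mathcal E\le1+Cd^{-\epsilon/2}\mathcal E$, and for large $d$

$$\mathcal E\le2. \tag{16}$$

**Step 5: conclusions.** Keeping only the pieces with $p=q=0$ in (16) proves (a).

For (b), let $\Delta=h'-h\in L_2^0$. Every Hermite term of $\Delta$ has $\theta\,w\cdot\alpha\ge\kappa+\epsilon$. Expanding $(h+\Delta)^{\otimes n}$ gives

$$\mathbb E_{\pi'}[f\mid o_0]-\mathbb E_\pi[f\mid o_0]=\sum_{p\ge1}\binom np\langle F_p,\Delta^{\otimes p}\rangle,$$

where the inner products leave the probe free. In the low-degree case, only pieces with $\lambda\ge p(\kappa+\epsilon)$ contribute. By Cauchy–Schwarz, the squared norm of the sum is at most

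$$\mathcal E\sum_{p\ge1}\binom np\big(B\|\Delta\|^2d^{-\kappa-\epsilon}\big)^p\le Cd^{-\epsilon}.$$

In the saturated case, let $\pi_\mu$ have density $h+\mu\Delta$ for $0\le\mu\le1$, and keep the weights of $\pi$. A multi-index that is not visible satisfies the inequality in (3) automatically, since $2w_i\le a_i$ and $w\cdot\alpha\ge s$. So (3) holds for every $\pi_\mu$, and (16) holds uniformly in $\mu$.

The derivative of $m_{\pi_\mu}f$ is the latent projection of $n\langle F_1,\Delta\rangle$, with $F_1$ computed under $\pi_\mu$. Only pieces with $q=0$ and $\lambda\ge\kappa+\epsilon$ contribute. Its squared norm is thus at most

$$2n^2\|\Delta\|^2\beta_1^{-1}d^{-\kappa-\epsilon}\le Cd^{-\epsilon}.$$

Integrating over $\mu$ proves (b). ∎

### B.3 Proof for Theorem 2(ii)

We may take $\hat M$ symmetric and, after averaging, equivariant. Let $f=\langle\hat M,\mathbf H_2\rangle$, with $\mathbf H_2$ evaluated at the relevant view of the probe. Then

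$$\mathbb E_\pi f^2=2\,\mathbb E_\pi\|\hat M\|_F^2,\qquad\langle m_\pi f,H_{2\mathbf 1_i}\rangle=\sqrt2\,\mathbb E_\pi u_i^\top\hat Mu_i.$$

Proposition 6(a), with $b=2w_i$ and $\theta$ close to one, gives the first claim.

For the second claim, let $f$ be the averaged estimator $\hat g$ evaluated at the probe. In the low-degree case, truncate it to degree $d^{\epsilon/2}$ in the probe. This increases the root risk by at most $o(1)$.

We may restrict to a subsequence on which the risk is bounded, so that $\mathbb E_\pi f^2=O(1)$. If all weights vanish there is nothing to prove. Otherwise, Proposition 6(a) with $b$ the smallest positive weight gives $\|(I-\Pi_s)m_\pi f\|\to0$. By Jensen's inequality, the risk is at least $\|(I-\Pi_s)(m_\pi f-g)\|^2$. ∎

### B.4 Proof for Theorem 3(ii)

Choose $s\in(\kappa,\kappa^*)$. We first show that, after a rotation of $\pi'$, the two laws have the same visible coefficients.

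Let $\mathcal T$ be the family of diagrams that have an $s$-loading with load at least $a_e/2$ on each dangling edge $e$. Take a disjoint union of members of $\mathcal T$, and join all dangling edges in pairs within each view. The result has an $s$-loading, so its density is at most $s$. It therefore has the same value under $\pi$ and $\pi'$.

By the first fundamental theorem for the orthogonal group (Weyl, 1939), complete contractions span the polynomial invariants of any finite tuple of tensors under $O(r_x)\times O(r_z)$. Polynomial invariants separate the orbits of a compact group acting on a real vector space. Hence, for every finite subfamily of $\mathcal T$, some group element maps the tensors $T_G(\pi')$ to $T_G(\pi)$. By compactness, one element does so for all of $\mathcal T$. Apply it to $\pi'$, which leaves $\mathbb P_{\pi'}$ unchanged.

Every $G_\tau$ belongs to $\mathcal T$, so the matrices $M_\tau$ now agree. The family $\mathcal T$ also contains each single vertex with attached strands $\tau_1,\dots,\tau_m$ of total weight at most $s$. Thus

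$$(M_{\tau_1}\otimes\cdots\otimes M_{\tau_m})\big(\mathbf C_{jkl}(\pi)-\mathbf C_{jkl}(\pi')\big)=0.$$

By (6), $\int y^j(c_\alpha-c_\alpha')\,d\nu=0$ for every $j$ and every visible $\alpha$. So the visible coefficients agree.

Now apply Proposition 6(b) to statistics that do not depend on the probe. Applied to the averaged version of $(f-\mathbb E_\pi f)/\sqrt{\operatorname{Var}_\pi f}$, it gives the low-degree bound. In the saturated case it applies to all tests with values in $[0,1]$, which gives the total variation bound. ∎

### B.5 Proof for Theorem 4(ii)

The first term of the bound is Theorem 2(ii) with $g=\bar f_0$.

For the second term, let $\bar f_0+\delta$ attain the maximum in (4), and put

$$g(\bar z)=\iint\delta(\bar x)\,h(y,\bar x,\bar z)\,d\nu(y)\,d\gamma(\bar x).$$

Then $\|g\|_\infty\le B\operatorname{diam}\mathcal H$ and $\nabla g\in L_2$. By (4) and (1), all visible Hermite coefficients of $g$ vanish.

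Choose a bounded function $\sigma(y)$ with $\int\sigma\,d\nu=0$ and $\int y\sigma\,d\nu=1$. Define $\pi'$ by

$$h'=h+t_0\,\sigma(y)g(\bar z).$$

Here $t_0\in(0,1]$ depends only on $B,\nu,\mathcal H$, and is small enough that $1/(2B)\le h'\le2B$. The distribution of $(\bar x,\bar z)$ and the visible coefficients are unchanged. Moreover,

$$\iint(y-\bar f_0-t_0\delta)\,h'\,d\nu\,d\gamma(\bar x)=-t_0g+t_0g=0.$$

So $\pi'$ satisfies (1) with the function $\bar f_0+t_0\delta$, which lies in $\mathcal H$ by convexity.

Let $f$ be the averaged estimator evaluated at the probe, prepared as in B.3. In the saturated case, first project the estimator onto the centered $L_2(\gamma)$ ball of radius $\max_{g'\in\mathcal H}\|g'\|$. This cannot increase either risk, and it bounds the second moment under every law.

Proposition 6(b) gives $\|m_{\pi'}f-m_\pi f\|\to0$. By Jensen's inequality, the two root risks sum to at least

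$$\|m_\pi f-\bar f_0\|+\|m_{\pi'}f-\bar f_0-t_0\delta\|\ge t_0\omega_s-o(1).$$

This proves the claim with $c=t_0/2$. ∎

## C Derivations for the Examples

In each example, Lemma 1 identifies $(w_x,w_z)$ as the largest solution of (3) with $0\le w_v\le a_v/2$. Put

$$\bar w(s)=\min\{a_z/2,\ (a_z-s)_+\}.$$

The value $w_z=\bar w(s)$ satisfies all the instrument inequalities, whatever $w_x$ is. If $c_{01}\ne0$, no larger value does.

**Example 1.** Here $w_x=0$. Invertibility implies $c_{k1}\ne0$ for some $k$, so $w_z=\bar w(s)$. The inequality $l\,\bar w(s)<s$ is equivalent to $s>l/(l+1)$.

If $s>J/(J+1)$, then $H_0,\dots,H_J$ are visible, and $\omega_s=0$. Otherwise there are at most $J$ visible equations in $J+1$ unknowns, and $\omega_s>0$. For $s<1$ we have $w_z>0$, so $\Pi_sh_0=1$.

**Example 2.** For $s\le\kappa_0$, the pair $(a_x/2,a_z/2)$ satisfies (3).

Let $s>\kappa_0$, let $(k,l)$ attain $\kappa_0$, and put $\delta_v=a_v/2-w_v\ge0$. If $w_x>0$, then (3) gives $(k-2)\delta_x+l\delta_z<0$. This forces $k=1$ and $\delta_x>\delta_z$. Likewise, $w_z>0$ forces $l=1$ and $\delta_z>\delta_x$.

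Thus $w_x>0$ would imply $w_z=0$ and $\delta_x>a_z/2\ge a_x/2$, which is impossible. So $w_x=0$. If $w_z>0$, then $l=1$, and (3) reads $w_z\le a_z-s$. Conversely, $w_z\ge\bar w(s)>0$ for $s<a_z$.

**Example 3.** Suitable $\psi$ and $\chi$ exist: take the $k$th or $l$th derivative of an even bump function, divide by the Gaussian density, and normalize. Direct integration verifies (1) and gives $h_0=1+t\psi\chi$. Without the outcome, $(a_x/2,a_z/2)$ satisfies (3) for $s\le(ka_x+la_z)/2$, and then $\Pi_sh_0=1$.

With the outcome, $c_{01}\ne0$, so $w_z=\bar w(s)$. The binding treatment inequality comes from $(k,l)$ and reads

$$s\le a_x+(k-2)w_x+l\,\bar w(s).$$

Since $k\ge2$, it has a positive solution $w_x\le a_x/2$ exactly when $s\le ka_x/2+l\,\bar w(s)$. Hence $w_x=0$ exactly when

$$s>\max\Big\{\frac{ka_x}2,\ \frac{ka_x/2+la_z}{l+1}\Big\}.$$

In that range $l\,w_z<s$. The instrument $H_l(\bar z)$ is then visible and identifies the coefficient of $\psi$, so $\omega_s=0$. The critical sample size follows from (5). ∎
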